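# How to measure CMB power spectra when the fiducial model is wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tegmark's quadratic power spectrum estimator attains the Cramér–Rao bound if its weights are computed from the true spectrum. We construct a polynomial estimator that needs the spectrum only to within a factor $\kappa$, and prove that it has the following properties:

1. It is exactly unbiased for every spectrum, survey geometry and noise covariance.
2. Its covariance matrix is at most $1+O(\sigma^2)$ times the inverse Fisher matrix, simultaneously for all spectra in the allowed range. Here $\sigma$ is at most the largest fractional error bar on a band power.
3. The implied constant depends only on $\kappa$. It does not depend, even logarithmically, on the number of bands or pixels.
4. No unbiased method has a better guarantee. The order $\sigma^2$ is optimal, and for $\sigma\ll\kappa-1\ll1$ so is the leading term $4\sigma^2$.
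5. For any $\gamma>0$ and small enough $\sigma$, a randomized version processes an $n$-pixel CMB map in expected time of order $n^{2+\gamma}$, after a data-independent setup.

## I. INTRODUCTION

Power spectrum estimation reduces a map of the cosmic microwave background (CMB) to a list of band powers, from which cosmological parameters are then measured. Tegmark [1] proved that a quadratic estimator can do this without losing information: it is unbiased, and its covariance is the inverse Fisher matrix. The estimator has counterparts for variance components [2] and galaxy surveys [3], and it has been extended and accelerated many times [4–7].

The theorem assumes that the fiducial spectrum used in the weights is the true one. With any other choice the estimator stays unbiased, but its variance can be too large by a fixed factor however large the map is. Score compression in general has the same limitation [8]. Three responses are known:

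1. In special geometries, such as a full sky with uniform noise, the best weights do not depend on the spectrum [9].
2. One can update the fiducial spectrum from the data [5–7], which on convergence gives the maximum-likelihood (ML) estimate. For a fixed number of parameters, such methods are asymptotically efficient [10] and can be unbiased to second order [11]. Asymptotic normality is also known when the number of parameters grows slowly [12]. Exact unbiasedness is lost, however, and the biases add up when many bands are combined.
3. Higher-order debiasing [13–15] gives asymptotic efficiency in high dimension, most recently in dimension $o(n/\log^2n)$ from $n$ independent samples [15]. These results rely on independent samples or Gaussian shift models, and a single masked map provides neither.

In this paper we give one estimator that is *exactly unbiased* and *almost lossless* over a whole range of spectra. The bound is finite-sample and allows *any number of bands*, up to a small constant fraction of the number of pixels. We also determine the smallest loss that an unbiased method can guarantee. We know of no earlier bound of this kind. The theorem of [1] is the case $\kappa=1$.

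Section II defines the loss and states the main theorem, and Section III proves it. Section IV treats examples, the lower bound and the running time. Section V discusses the use of the estimates, and Section VI concludes. The Gaussian inequalities that we need are proved in the Appendix.

## II. HOW TO JUDGE A METHOD WHEN THE SPECTRUM IS UNKNOWN

### A. The notion of loss

The map is a centered Gaussian vector $x\in\mathbb R^n$ with positive definite covariance

$$C=\langle xx^t\rangle=N+\sum_{\ell=1}^pc_\ell P^\ell. \tag{1}$$

The symmetric matrices $N$ and $P^\ell$ are known, and the $P^\ell$ are linearly independent. They need not commute or be positive, so masks, correlated noise and cross-spectra are all allowed. The Fisher matrix is

$$F_{\ell\ell'}=\tfrac12\operatorname{tr}\big[C^{-1}P^\ell C^{-1}P^{\ell'}\big].$$

We write $X\preceq Y$ when $Y-X$ is positive semidefinite. An unbiased estimator $\hat c$ has *loss at most* $\varepsilon$ at $c$ if

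$$\operatorname{Cov}\hat c\preceq(1+\varepsilon)F^{-1},$$

with both sides evaluated at $c$. This controls every linear combination of the band powers.

### B. How wrong is the guess, and how good are the data?

Fix a fiducial spectrum, with covariance $C_0$ and Fisher matrix $F_0$, and fix $\kappa\ge1$. We call $c$ *admissible* if

$$\kappa^{-1}C_0\preceq C\preceq\kappa C_0.$$

If $N$ and the $P^\ell$ are positive semidefinite, it suffices that each band power is within a factor $\kappa$ of its positive fiducial value.

Put $\bar P^\ell=C_0^{-1/2}P^\ell C_0^{-1/2}$, and define

$$\sigma^2=\Big\|\sum_{\ell\ell'}(F_0^{-1})_{\ell\ell'}\bar P^\ell\bar P^{\ell'}\Big\|_{\rm op}. \tag{2}$$

This number can be computed before any data are taken. It is unchanged by invertible linear transformations of the pixels or of the parameters.

To interpret it, suppose that $P^\ell\succeq0$ and $\sum u_\ell P^\ell\preceq C_0$ for some $u_\ell>0$, for instance the fiducial band powers. Then

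$$\sigma^2\le\max_\ell\,(F_0^{-1})_{\ell\ell}/u_\ell^2. \tag{3}$$

Indeed, the matrices $X_\ell=u_\ell\bar P^\ell$ are positive semidefinite with sum at most $I$. Cauchy–Schwarz gives $(\sum z_\ell X_\ell)^2\preceq\sum z_\ell^2X_\ell$ for real $z_\ell$. Averaging over centered $z$ with covariance $(F_0^{-1})_{\ell\ell'}/u_\ell u_{\ell'}$ gives (3).

### C. The main result

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every model (1), fiducial spectrum and $\kappa\ge1$, there is a polynomial estimator $\hat c(x)$ such that:*

*(a) $\langle\hat c\rangle=c$ for every $c$, admissible or not;*

*(b) at every admissible $c$ the loss is at most $\varepsilon$, where*

$$\sqrt\varepsilon=\min\Big\{\frac{\kappa^2-\kappa^{-2}}2,\ \ 2\kappa^4\sigma+L\sigma^2\Big\},\qquad L=\big[K\kappa\ln(2+1/\sigma)\big]^K. \tag{4}$$

The first entry in (4) is achieved by the quadratic estimator, and the second is the new one. It tends to zero with $\sigma$ even if $\kappa$ grows like a sufficiently small power of $1/\sigma$.

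## III. THE NEW METHOD

### A. A first guess: fixed weights

Transform the pixels so that $C_0=I$. For arrays of any shape, $X\cdot Y$ is the Euclidean inner product and $|X|$ is its norm. For random arrays, $\|X\|=\langle|X|^2\rangle^{1/2}$.

Let $S$ be the span of the $P^\ell$, with orthonormal basis $B_1,\dots,B_p$. Let $\Pi$ be the orthogonal projection from all $n\times n$ matrices onto $S$. On symmetric matrices, $Q=1-\Pi$ projects onto the complement $S^\perp$. After an affine change of parameters,

$$C=I+\Delta,\qquad \Delta=\sum_a\theta_aB_a.$$

Definition (2) now says that $\sum_aB_a^2\preceq\nu I$, where $\nu=\sigma^2/2$. Hence, for vectors or matrices $f$ and $f_a$,

$$\sum_a|B_af|^2\le\nu|f|^2,\qquad \Big|\sum_aB_af_a\Big|^2\le\nu\sum_a|f_a|^2. \tag{5}$$

These inequalities are all that we use about the survey.

We will estimate $v\cdot\theta=V\cdot\Delta$, where $V=\sum v_aB_a\ne0$. The construction is linear in $v$, so it defines an estimator of the whole vector $\theta$.

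Let $GX=CXC$. For admissible $C$, the eigenvalues of $G$ lie in $[\kappa^{-2},\kappa^2]$. For a constant symmetric matrix $E$, the estimator $x^tEx-\operatorname{tr}E$ is unbiased when $\Pi E=V$, and its variance is $2E\cdot GE$. The theorem of [1] says that the minimizer $E_*$ satisfies

$$\Pi E_*=V,\qquad QGE_*=0,\qquad 2E_*\cdot GE_*=v^tF^{-1}v. \tag{6}$$

Its error $T_*=x^tE_*x-\operatorname{tr}CE_*$ is a linear combination of the scores, since $GE_*\in S$. The difference of two unbiased polynomial estimators is orthogonal to the scores. Thus every unbiased polynomial $T$ obeys

$$\operatorname{Var}T=v^tF^{-1}v+\|T-v\cdot\theta-T_*\|^2. \tag{7}$$

The fiducial quadratic estimator uses $E=V$. Since $|V|^4=(V\cdot E_*)^2\le(V\cdot G^{-1}V)(E_*\cdot GE_*)$, the Kantorovich inequality gives

$$\frac{V\cdot GV}{E_*\cdot GE_*}\le\frac{(V\cdot GV)(V\cdot G^{-1}V)}{|V|^4}\le\frac{(\kappa^2+\kappa^{-2})^2}4.$$

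This is the first bound in (4).

### B. A second guess: weights chosen by the data

Now let $E(x)$ be a polynomial with symmetric matrix values, and set

$$T[E]=x\cdot g-\operatorname{div}g,\qquad g=E(x)x.$$

The Jacobian matrix of $g$ is $\nabla g=E+\Gamma(E)$, where

$$\Gamma(E)_{ij}=\sum_lx_l\,\partial_jE_{il}.$$

Define $DE=\Pi\Gamma(E)$. The operator $D$ does not involve the true spectrum and does not raise degrees.

For the analysis we use the operators $A_i=\sum_jC_{ij}\partial_j$ and $A_i^*=x_i-A_i$. By Gaussian integration by parts (Stein's identity [16]), they are adjoint for the norm $\|\cdot\|$. In particular $A^*\cdot g=\sum_iA_i^*g_i$ has mean zero. Since $\Delta\in S$,

$$T[E]=A^*\cdot g+\Delta\cdot(\Pi E+DE). \tag{8}$$

If we impose only $\Pi E=V$, the bias is $\Delta\cdot\langle DE\rangle$. Making $DE$ small is not enough, because $|\Delta|$ can be of order $\sqrt n$. We will therefore solve

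$$\Pi E+DE=V \tag{9}$$

exactly, as a polynomial identity in $x$.

### C. A corrected polynomial method...

Form the *pilot* estimates $t_a=x^tB_ax-\operatorname{tr}B_a$, and put $\hat C=I+\sum t_aB_a$. With $J=\lceil4\kappa^4\ln(2+1/\sigma)\rceil$, take $J$ steps of projected gradient descent towards the optimal weights for $\hat C$:

$$E_0=V,\qquad E_{j+1}=E_j-\kappa^{-2}Q(\hat CE_j\hat C). \tag{10}$$

Then $\Pi E_J=V$, and $E_J$ has degree at most $4J$ in $x$. Our estimator is

$$T=T[E_J+R],\qquad R=-(1+D)^{-1}DE_J=\sum_{j\ge1}(-D)^jE_J. \tag{11}$$

The inverse is taken on the finite-dimensional space of $S$-valued polynomials of degree at most $4J$. Inverting a bias operator by a Neumann series is familiar from the iterated bootstrap [14]. We will show that here the whole series converges, at a rate independent of $n$ and $p$.

For the analysis, fix an admissible $C$ and scale $v$ so that $E_*\cdot GE_*=1$. Then $|V|\le|E_*|\le\kappa$. We write $X\lesssim Y$ if $X\le k(\kappa J)^kY$ for an absolute constant $k$. All polynomials below have degree at most an absolute multiple of $J$.

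We may assume that $\sigma$ is *small*, meaning that $k_0(\kappa J)^{k_0}\sigma\le1$ for a sufficiently large absolute constant $k_0$. Otherwise $L\sigma^2\ge\kappa^2$ for suitable $K$, and the quadratic estimator already proves Theorem 1.

For a polynomial $\phi(t)$ in the pilot, let $\phi_{,a}=\partial\phi/\partial t_a$, and let $\phi^{(k)}$ be the array of all its $k$th derivatives in $t$. Define

$$\|\phi\|_*=\sum_{k\ge0}\|\phi^{(k)}(t(x))\|,$$

so that $\|\phi^{(1)}\|_*\le\|\phi\|_*$. Finally, put $h_a=t_a-\theta_a$ and $H=\hat C-C=\sum h_aB_a$.

**Lemma.** *Let $f(x)$, $y_b(x)$ and $\phi(t)$ be $\mathbb R^n$-valued polynomials, and let $W(x)$ be an $S$-valued polynomial. Then:*

1. $\|\nabla f\|+\|A^*\cdot f\|\lesssim\|f\|$;
2. $\|H\phi\|_*\lesssim\sigma\|\phi\|_*$;
3. $\|x\cdot\phi\|\lesssim\|\phi\|_*$;
4. $\|Wx\|\lesssim\|W\|$;
5. $\|\Pi\sum_bB_bx\,y_b^t\|\lesssim\sigma\big(\sum_b\|y_b\|^2\big)^{1/2}$.

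*The same bounds hold when $f$ and $\phi$ carry any number of additional indices.*

The proof is in the Appendix. By transposition, part 2 also covers multiplication of a matrix by $H$ on the right.

### D. ...is exactly unbiased...

We first compare $E_J$ with $E_*$. The operator $QG$ is invertible on $S^\perp$, with inverse of norm at most $\kappa^2$. Define $Y_a\in S^\perp$ and $U$ by

$$QGY_a=-Q(B_aE_*C+CE_*B_a),\qquad U=\sum_ah_aY_a. \tag{12}$$

Then $QGU=-Q(HE_*C+CE_*H)$, so part 2 of the Lemma gives $\|U\|_*\lesssim\sigma$.

Write $E_j=E_*+U+Z_j$, where $Z_j$ takes values in $S^\perp$. Put $G_1X=HXC+CXH+HXH$, so that $\hat CX\hat C=GX+G_1X$. Equations (6), (10) and (12) give

$$Z_{j+1}=(1-\kappa^{-2}QG)Z_j-\kappa^{-2}QG_1Z_j-\kappa^{-2}Q(HE_*H+G_1U).$$

The first operator on the right has norm at most $1-\kappa^{-4}$ on $S^\perp$. By part 2, $G_1$ has norm $\lesssim\sigma$ for $\|\cdot\|_*$, and the last term has norm $\lesssim\sigma^2$. Since $\sigma$ is small,

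$$\|Z_{j+1}\|_*\le(1-\tfrac12\kappa^{-4})\|Z_j\|_*+e,\qquad e\lesssim\sigma^2.$$

We have $\|Z_0\|_*\lesssim1$ and $(1-\frac12\kappa^{-4})^J\le\sigma^2$. Therefore

$$\|Z_J\|_*\lesssim\sigma^2,\qquad \|E_J^{(1)}\|_*\le\|U\|_*+\|Z_J\|_*\lesssim\sigma. \tag{13}$$

Next we bound $D$. Since $\nabla t_b=2B_bx$ and $\Pi X^t=\Pi X$,

$$DE_J=2\Pi\sum_bB_bx\,(E_{J,b}x)^t.$$

Parts 5 and 3 of the Lemma, together with (13), give $\|DE_J\|\lesssim\sigma^2$. For an $S$-valued polynomial $W=\sum w_bB_b$ we have

$$DW=\Pi\sum_bB_bx\,(\nabla w_b)^t,$$

so parts 5 and 1 give

$$\|DW\|\lesssim\sigma\|W\|. \tag{14}$$

Thus $D$ has norm at most $1/2$ on the space used in (11). The series converges, and

$$\|R\|\le2\|DE_J\|\lesssim\sigma^2. \tag{15}$$

The polynomial $R$ does not depend on $C$, while (15) holds for every admissible $C$.

Since $\Pi R=R$ and $R+DR=-DE_J$, the weights $E_J+R$ satisfy (9). Identity (8) holds for all $C$ in the model, so $T$ is unbiased for all of them. This proves Theorem 1(a).

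### E. ...and almost lossless

By (8) and (9), and because $A^*\cdot(E_*x)=T_*$,

$$T-v\cdot\theta-T_*=A^*\cdot(Ux)+A^*\cdot(Z_Jx+Rx). \tag{16}$$

The last term has norm $\lesssim\sigma^2$, by (13), (15) and parts 1, 3 and 4 of the Lemma.

To evaluate the first term, let $y^2=\sum_aY_a\cdot GY_a$. Taking the inner product of (12) with $Y_a$ and using (5), we find

$$y^2=-2\sum_a\operatorname{tr}(Y_aB_aE_*C)\le2y\Big(\sum_a|C^{-1/2}B_aE_*C^{1/2}|^2\Big)^{1/2}\le2y\kappa\sqrt\nu.$$

Hence $y^2\le2\kappa^2\sigma^2$. Also $\sum_a|Y_a|^2\le\kappa^2y^2$.

For a constant symmetric $X$, put $q(X)=\sum_{ij}X_{ij}A_i^*A_j^*$. Then $h_a=q(B_a)1$ and $xh_a=A^*h_a+2CB_ax$, so

$$A^*\cdot(Ux)=\sum_aq(Y_a)q(B_a)1+2A^*\cdot\Big(\sum_aY_aCB_a\,x\Big).$$

The second term has norm $\lesssim\sigma^2$ by (5). By Wick's theorem, the squared norm of the first is a sum over 24 pairings, which equals

$$4\sum_{ab}(B_a\cdot GB_b)(Y_a\cdot GY_b)+4\sum_{ab}(B_a\cdot GY_b)(B_b\cdot GY_a)+16\sum_{ab}\operatorname{tr}(B_aCB_bCY_aCY_bC).$$

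We bound the three sums in turn.

- The first is at most $\kappa^2y^2$, since $(B_a\cdot GB_b)_{ab}\preceq\kappa^2I$.
- The second is at most $\sum_b|\Pi GY_b|^2=\sum_b|\Pi(G-1)Y_b|^2\le(\kappa^2-1)^2\kappa^2y^2$.
- The third is at most $\kappa^2\sum_{ab}|B_aCY_b|\,|B_bCY_a|\le\kappa^4\nu\sum_b|Y_b|^2\lesssim\sigma^4$.

Since $1+(\kappa^2-1)^2\le\kappa^4$, the first two terms contribute at most $4\kappa^6y^2\le8\kappa^8\sigma^2$. The norm of (16) is therefore at most $\sqrt2\,(2\kappa^4\sigma+L\sigma^2)$, if $K$ is large enough.

With our scaling $v^tF^{-1}v=2$, so (7) gives the second bound in (4). Using whichever of the two estimators has the smaller bound completes the proof of Theorem 1. ∎

## IV. WORKED EXAMPLES

### A. A cut sky

Observe the sky, in the continuum limit, on any measurable region $\Omega$ of sky fraction $f_{\rm sky}>1/2$. Divide finitely many multipoles into bands, each containing at least $m$ spherical harmonics. Let $P^\ell$ be the projector onto band $\ell$, compressed to $\Omega$. Let $x$ hold the coordinates of the map in an orthonormal basis for the span of the masked harmonics, and suppose that $I\preceq C_0\preceq\lambda I$.

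The kernel of $\sum z_\ell P^\ell$ depends only on angular separation. The integral of its square over $\Omega\times\Omega$ is therefore unchanged when $\Omega$ is rotated. A uniformly rotated copy of $\Omega$ contains two given points with probability at least $2f_{\rm sky}-1$. Comparison with the full sky gives

$$\Big|\sum z_\ell P^\ell\Big|^2\ge(2f_{\rm sky}-1)\,m\sum z_\ell^2.$$

Thus $F_0\succeq(2f_{\rm sky}-1)mI/(2\lambda^2)$, and (3) with $u_\ell=1$ yields

$$\sigma^2\le\frac{2\lambda^2}{(2f_{\rm sky}-1)\,m}.$$

For fixed $\kappa$, $\lambda$ and $f_{\rm sky}$, the loss is $O(1/m)$, whatever the shape of the mask and the number of bands.

### B. Two patches: why some loss is unavoidable

Let $x$ consist of $m$ independent pixels of variance $\alpha=1+c$ and $m$ of variance $\beta=1-c$, with fiducial value $c=0$. This describes the cross-power of two fields of known power, written in terms of their sum and difference. Here $\sigma^2=1/m$, and the admissible range is $|c|\le\delta$, where $\delta=1-1/\kappa$. Direct calculation shows that the quadratic estimator has loss $4c^2/(1-c^2)^2$, for every $m$.

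**Theorem 2.** *In this model, if an estimator is unbiased and has loss at most $\varepsilon$ for all $|c|\le\delta$, then*

$$\sqrt\varepsilon\ge\frac{2\delta}{(1+\delta^2)\,(1+\delta\sqrt{m+2})}. \tag{17}$$

*Proof.* We use Bhattacharyya's second-order bound [17]. Assume $\delta>0$, and write $s=d\beta/dc=-1$.

Let $\mu(\alpha,\beta)$ be the mean of the estimator $T$ when the two variances vary freely. Likelihood ratios between nearby members of this family are square integrable. Hence $\mu$ is smooth near the admissible segment and can be differentiated under the integral sign.

The densities $\rho_\alpha$ of one patch satisfy

$$\int\rho_{\alpha+u}\,\rho_{\alpha+u'}/\rho_\alpha=(1-uu'/\alpha^2)^{-m/2}.$$

Expanding in $u$ and $u'$ shows that the five first and second derivatives of the joint density, divided by that density, are orthogonal, and gives their norms. Bessel's inequality yields

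$$\operatorname{Var}T\ge\frac2m(\alpha^2\mu_\alpha^2+\beta^2\mu_\beta^2)+\frac{2|\mathcal H|^2}{m(m+2)},\qquad 
\mathcal H=\begin{pmatrix}\alpha^2\mu_{\alpha\alpha}&\alpha\beta\mu_{\alpha\beta}\\ \alpha\beta\mu_{\alpha\beta}&\beta^2\mu_{\beta\beta}\end{pmatrix}.$$

Along the segment put $w(c)=s\mu_\beta$. Unbiasedness gives $\mu_\alpha=1-w$. For $e=(1/\alpha,s/\beta)$ we obtain $\mathcal He=w'\,(-\alpha,s\beta)$, which is orthogonal to $e$. As $\mathcal H$ is symmetric,

$$|\mathcal H|^2\ge2|\mathcal He|^2/|e|^2=2\alpha^2\beta^2w'^2.$$

Now use $F=\frac m2(\alpha^{-2}+\beta^{-2})$, and put $w_*=\alpha^2/(\alpha^2+\beta^2)$. Since $\alpha^2+\beta^2\ge2$,

$$\varepsilon\ge\frac{(\alpha^2+\beta^2)^2}{\alpha^2\beta^2}(w-w_*)^2+\frac{2(\alpha^2+\beta^2)}{m+2}w'^2\ge4(w-w_*)^2+\frac{4w'^2}{m+2}.$$

So $|w-w_*|\le\sqrt\varepsilon/2$ and $|w'|\le\sqrt{\varepsilon(m+2)}/2$ throughout the segment. It follows that

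$$w_*(\delta)-w_*(-\delta)\le\sqrt\varepsilon\,(1+\delta\sqrt{m+2}).$$

The left side equals $2\delta/(1+\delta^2)$. ∎

Comparing (4) and (17), we see that for $\kappa\le2$ the best guaranteed loss has exact order $\min(\delta^2,\sigma^2)$. As $\delta\to0$, the constants also match at both extremes. The best loss is asymptotically $4\delta^2$ when $\delta/\sigma\to0$, and $4\sigma^2$ when $\sigma/\delta\to0$.

The same order is forced for an ordinary power spectrum observed at two noise levels. Take $\alpha=1+c$, $\beta=2+c$ and $\delta\le1/2$, so that $\sigma^2=8/(5m)$. The proof applies with $s=1$. Now $w_*'=2\alpha\beta/(2\alpha\beta+1)^2\ge1/10$, which gives $\sqrt\varepsilon\ge\delta/[5(1+\delta\sqrt{m+2})]$.

This second model also shows why ML over non-negative spectra has no bound independent of $p$. Regard $c+1/2$ as the signal power. The constrained ML estimate has positive bias at $c=-1/2$. Its bias $b(c)$ is analytic for $c>-1$, and so is nonzero outside a discrete set. Take $p$ independent copies of the model, which leaves $\sigma$ unchanged. When all the band powers equal $c$, the mean squared error for their sum is at least $p^2b(c)^2$, whereas the Cramér–Rao bound grows only linearly in $p$.

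### C. Speed issues

The polynomial (11) never has to be expanded. Let $\tau\ge\max(n,p)$ be the size of an arithmetic circuit for $(z,u)\mapsto\sum_az_aB_au$. For a CMB map with $\ell_{\max}^2=O(n)$, factoring the $P^\ell$ into spherical harmonics gives $\tau=O(n^2)$. We regard $C_0^{-1/2}$, $F_0^{-1/2}$ and the traces $\operatorname{tr}B_a$ as precomputed.

**Theorem 3.** *Fix $\kappa$ and $\gamma>0$, and let $\sigma$ be below a positive threshold depending only on them. For every integer $M\ge1$ there is an exactly unbiased randomized estimator of $\theta$ with loss at most $\varepsilon+L/M$ at all admissible spectra. It uses $O(MLn^\gamma\tau)$ arithmetic operations on average. Here $\varepsilon$ and $L$ are as in (4), with $K$ enlarged if necessary.*

*Proof.* We combine random trace probes [18] with random truncation of a series [19]. We also use the Baur–Strassen theorem [20]: the gradient of a scalar computed by an arithmetic circuit can be computed at a constant multiple of the cost. In particular, the coordinates of $\Pi(uu'^t)$ cost $O(\tau)$. The quadratic estimator thus costs $O(\tau)$, and it remains to treat (11).

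*The algorithm.* Let $\xi_j,\zeta_j,\eta$ be standard Gaussian vectors, and let $j_0=\lceil\gamma\log_4n\rceil$. Put $w_j=1$ for $j<j_0$. For $j\ge j_0$, let $w_j$ be $8$ with probability $1/8$ and $0$ otherwise. All these variables are independent of each other and of $x$. Starting from $\tilde E_0=V$, define

$$X_j=\hat C\tilde E_j\hat C,\qquad \tilde E_{j+1}=\tilde E_j-\kappa^{-2}\big[X_j-\Pi(X_j\xi_j\xi_j^t)\big]\qquad(j<J),$$

$$R_0=\tilde E_J,\qquad R_{j+1}=-w_j\,\Pi\big[\Gamma(R_j)\zeta_j\zeta_j^t\big]\qquad(j\ge0),$$

$$g=\sum_{j\ge0}R_jx,\qquad \tilde T=x\cdot g-\eta^t(\nabla g)\eta.$$

*The variance.* Norms now also average over the auxiliary variables. For $X$ independent of $\xi$, put $\Xi_\xi X=\Pi[X(\xi\xi^t-I)]$. The bound $\operatorname{Var}(\xi^tY\xi)\le2|Y|^2$ and (5) give

$$\|\Xi_\xi X\|\le\sigma\|X\|,\qquad \|\Delta\cdot\Xi_\xi X\|\le\sqrt2\,\kappa\|X\|. \tag{18}$$

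Thus $\tilde E_{j+1}$ differs from $(1-\kappa^{-2}QG)\tilde E_j$ by a term whose $*$-norm is $\lesssim\sigma\|\tilde E_j\|_*$.

The operator $1-\kappa^{-2}QG$ fixes $G^{-1}S$ and contracts $S^\perp$. The component of a symmetric $X$ in $G^{-1}S$ is the minimizer (6) for $V=\Pi X$, which has norm at most $\kappa^2|X|$. All powers of the operator therefore have norm at most $3\kappa^2$. Summing the $J$ perturbations, and using that $\sigma$ is small, gives $\|\tilde E_j\|_*\lesssim1$.

Since $\Gamma(E)=\nabla(Ex)-E$, the Lemma gives $\|\Gamma(R_0)\|\lesssim1$, and $\|\Gamma(R_j)\|\lesssim\|R_j\|$ for $j\ge1$. By (14) and (18), $\|R_1\|\lesssim1$ and $\|R_{j+1}\|\le\varrho\|R_j\|$ for $j\ge1$, where $\varrho\lesssim\sigma$. Choose the threshold so that $\varrho\le\min(1/2,2^{-1/\gamma})$. Then $\|g\|\lesssim1$, and the series converges absolutely in mean square. Averaging term by term shows that the mean of $\tilde T$ at fixed $x$ is $T$.

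As in (8),

$$\tilde T-v\cdot\theta=A^*\cdot g+\big[\operatorname{div}g-\eta^t(\nabla g)\eta\big]+\Delta\cdot(\Pi\nabla g-V).$$

The first two terms have norm $\lesssim1$. For the third, the recursions give

$$\Pi\nabla g-V=\kappa^{-2}\sum_{j<J}\Xi_{\xi_j}X_j-\sum_{j\ge0}\Xi_{\zeta_j}\Gamma(R_j)+\sum_{j\ge j_0}(1-w_j)\,\Pi\big[\Gamma(R_j)\zeta_j\zeta_j^t\big].$$

After pairing with $\Delta$, the first two sums have norm $\lesssim1$ by (18). The last has norm $\lesssim\sqrt n\,\varrho^{j_0}\le1$. Hence $\operatorname{Var}\tilde T\lesssim1$. The average of $M$ independent runs on the same map has variance at most $\operatorname{Var}T+(\operatorname{Var}\tilde T)/M$, which is the stated loss. The coefficients of the random polynomial $\tilde T$ are square integrable, so it is unbiased at non-admissible spectra too.

*The cost.* By induction, $\tilde E_j=\sum_{i\le j}\hat C^iS_{ji}\hat C^i$ with $S_{ji}\in S$. Storing the coordinates of the $S_{ji}$ gives a circuit of size $O(J^3\tau)$ for $(x,u)\mapsto R_0(x)u$.

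The vector $\Gamma(R_j)\zeta_j$ is the derivative of $R_j(x)u$ with respect to $x$ in direction $\zeta_j$, evaluated at $u=x$. Taking a directional derivative multiplies circuit size by at most 4. So $R_j(x)u$ costs $O(4^jJ^3\tau)$.

The term $R_{j_0+k}$ is needed with probability at most $8^{-k}$. The expected cost of $\tilde T$ is therefore $O(n^\gamma J^3\tau)$. Finally, $\tilde T$ is linear in $v$, and its gradient in $v$ supplies all $p$ estimates at the same order of cost. ∎

## V. WHAT TO DO WITH THE ESTIMATES

### A. Measuring cosmological parameters

The definition of losslessness in [1] concerns the Fisher information that survives compression. Theorem 1 controls this without any Gaussian approximation for $\hat c$.

Let $s$ be the score of the map. The score of $\hat c$ is the conditional mean $\langle s\mid\hat c\rangle$, and unbiasedness gives $\langle\hat c\,s^t\rangle=I$. By Cauchy–Schwarz, the Fisher matrix of the estimates satisfies

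$$F^{\hat c}\succeq(\operatorname{Cov}\hat c)^{-1}\succeq\frac F{1+\varepsilon}.$$

The chain rule transfers this inequality to any parameters on which $c$ depends smoothly. The same $p$ numbers thus retain at least a fraction $1/(1+\varepsilon)$ of the information on every cosmological parameter, at every admissible spectrum.

### B. Keeping the lowest multipoles unbinned

A few poorly measured multipoles make $\sigma$ large, but they need not spoil the other bands. Suppose that their matrices $P^\ell$ have ranges in a common subspace of dimension $r$. Compute $\sigma$ from the remaining bands alone, using their block of $F_0$, and assume $\kappa^4r\sigma^2<1$. Project out the subspace, as [1] does for the monopole and dipole.

Such a projection lowers $|X|^2$ by at most $2r\|X\|_{\rm op}^2$. For $X$ in the span of the remaining bands, (5) gives $\|X\|_{\rm op}^2\le\nu|X|^2$. Hence the projected model has $\sigma'^2\le\sigma^2/(1-r\sigma^2)$. The same argument applied to $C^{-1/2}XC^{-1/2}$ shows that its Fisher matrix is at least $1-\kappa^4r\sigma^2$ times the corresponding block of $F$.

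Theorem 1 now gives exactly unbiased estimates of the remaining bands. Their covariance is at most $(1+\varepsilon')/(1-\kappa^4r\sigma^2)$ times their Cramér–Rao bound in the full model, where $\varepsilon'$ is given by (4) with $\sigma'$ in place of $\sigma$.

## VI. CONCLUSIONS

We have shown that an almost lossless, exactly unbiased power spectrum estimate does not require the true spectrum as an input.

- A guess correct to within a fixed factor gives a loss of order $\sigma^2$, for any number of bands.
- In the worst case no unbiased method has a loss of smaller order. The leading term $4\sigma^2$ is sharp when $\sigma\ll\kappa-1\ll1$.
- After the setup, the estimator can be evaluated using only matrix-vector products and their derivatives.

The results assume Gaussian data and an exact linear model (1). We have not optimized $K$ or tested the method numerically, so the value of $\sigma$ at which it starts to pay off in practice is not known. The best dependence on $\kappa$ when $\kappa$ is large also remains open.

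## APPENDIX: PROOF OF THE LEMMA

Additional indices are summed over in every norm below, and do not affect the argument.

**Part 1.** For a standard Gaussian vector and a polynomial of degree at most $d$, the Hermite expansion gives $\|\nabla f\|^2\le d\|f\|^2$. After a change of variables, both $\nabla$ and $A=C\nabla$ have norm $\lesssim1$ on the polynomials we use. The bound for $A^*\cdot f$ follows by adjointness.

**Part 2.** Since $[A_i,A_j^*]=C_{ij}$, multiplication by $h_a$ is the operator

$$\sum_{ij}(B_a)_{ij}\,(A_iA_j+A_i^*A_j^*+2A_i^*A_j).$$

For polynomials $\psi$ and $f$, it follows that

$$\langle\psi\cdot Hf\rangle=\sum_a\big\langle B_a\psi\cdot(A^tB_aA)f\big\rangle+\sum_a\big\langle(A^tB_aA)\psi\cdot B_af\big\rangle+2\sum_{aij}(B_a)_{ij}\big\langle A_i\psi\cdot B_aA_jf\big\rangle.$$

Orthonormality of the $B_a$ gives

$$\sum_a\|(A^tB_aA)f\|^2\le\sum_{ij}\|A_iA_jf\|^2\lesssim\|f\|^2.$$

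By (5), each of the first two sums is therefore $\lesssim\sigma\|\psi\|\|f\|$.

In the third sum, let one factor $B_a$ act on the derivative index of $A\psi$, and let the other act on the vector index of $Af$. Cauchy–Schwarz and (5) bound the sum by $\nu\|A\psi\|\|Af\|$. Taking $\psi=Hf$ yields $\|Hf\|\lesssim\sigma\|f\|$.

Finally, $H$ is affine in $t$, with $H_{,a}=B_a$. Leibniz's rule and (5) give

$$\|(H\phi)^{(k)}\|\le\|H\phi^{(k)}\|+k\sqrt\nu\,\|\phi^{(k-1)}\|.$$

Summing over $k$, which is at most a multiple of $J$, proves the claim.

**Part 3.** Since $x=A^*+A$ and $At_a=2CB_ax$,

$$x\cdot\phi=A^*\cdot\phi+x\cdot\psi,\qquad \psi=2\sum_aB_aC\phi_{,a}.$$

Here $\psi$ is a polynomial in $t$ of lower degree than $\phi$. By (5) and the smallness of $\sigma$,

$$\|\psi\|_*\le2\kappa\sqrt\nu\,\|\phi\|_*\le\tfrac12\|\phi\|_*.$$

Iterate the identity until the polynomial vanishes, apply part 1 to each term, and sum the geometric series.

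**Part 4.** For $W=\sum w_bB_b$,

$$(Wx)_i=\sum_lA_l^*W_{il}+\Big(\sum_bB_bAw_b\Big)_i.$$

Part 1 bounds the first term. By (5), the second has norm at most $\sqrt\nu\,\|AW\|\lesssim\|W\|$.

**Part 5.** Let $\Phi=\sum\varphi_aB_a$ be the polynomial to be bounded, and put $\|y\|^2=\sum_b\|y_b\|^2$. Substituting $x=A+A^*$, we obtain

$$\|\Phi\|^2=\sum_b\langle x^tB_b\Phi\,y_b\rangle=\sum_{blj}\big\langle(B_b\Phi)_{lj}\,A_l(y_b)_j\big\rangle+\sum_{ab}\big\langle B_bA\varphi_a\cdot B_ay_b\big\rangle.$$

By Cauchy–Schwarz and (5), the first sum is at most $\sqrt\nu\,\|\Phi\|\|Ay\|$, and the second is at most $\nu\|A\Phi\|\|y\|$. Both are $\lesssim\sigma\|\Phi\|\|y\|$, which proves the claim. ∎
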